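# THE BEST RATE OF CONVERGENCE FOR SAMPLE AVERAGE APPROXIMATIONS OF TWO-STAGE LINEAR PROGRAMS WITH RIGHT-HAND SIDE DISTRIBUTED ON A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the optimal value of a sample average approximation of a two-stage linear program can converge when the $N$ sample points may depend on each other in any way. The second stage is given and has complete fixed recourse, only its right-hand side is random, and the error is measured in the worst case over the first-stage data. Suppose the recourse function is not linear, and let $d$ be the least integer such that it is a sum of functions of at most $d$ coordinates. If the right-hand side has a density on a box, bounded above and away from zero, we show that no sampling scheme has error of smaller order than $N^{-1-1/d}$. If the components are also independent, a stratified scheme attains this order up to a logarithmic factor when $N$ is the $d$th power of a large prime. If their densities are moreover piecewise constant, a folded lattice rule attains it exactly for prime $N$. With unequal weights, every bounded density with bounded support admits the rate $N^{-1-1/w}$, where $w\le d$ is the least integer such that the recourse function is a linear combination of maxima of $w+1$ linear functions. This rate is sharp in the worst case over densities.

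**Key words.** Two-stage stochastic programming, sample average approximation, quasi-Monte Carlo methods, lattice rules, scenario generation, discrepancy.

## 1. Introduction

We study two-stage programs

$$\min_{x\in X}\ \{g(x):=\langle c,x\rangle+\mathbb E[Q(\xi-Tx)]\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty and compact, $T$ is a deterministic matrix, $\xi$ is a bounded random vector in $\mathbb R^s$, and $Q(z)=\inf\{\langle q,y\rangle: Wy\le z,\ y\ge0\}$. Under complete recourse and dual feasibility,

$$Q(z)=\max_{l=1,\dots,r}\langle v^l,z\rangle,\tag{1.2}$$

where $v^1,\dots,v^r$ are the vertices of the dual polytope. We use only (1.2), so equality constraints are covered too. Throughout, $Q$ is assumed not to be linear. The sample average approximation of (1.1) is

$$\min_{x\in X}\ \Big\{\hat g_N(x):=\langle c,x\rangle+\frac1N\sum_{j=1}^NQ(\xi^j-Tx)\Big\}.\tag{1.3}$$

Let $\nu^*$ and $\hat\nu_N$ be the two optimal values, and let $\hat x_N$ solve (1.3). A *sampling scheme* is any joint law of $\xi^1,\dots,\xi^N$ under which each $\xi^j$ is distributed as $\xi$.

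Homem-de-Mello [8] studied how the scheme affects the rate at which $\hat\nu_N$ approaches $\nu^*$. Under suitable conditions, Latin hypercube sampling keeps the Monte Carlo order $N^{-1/2}$ unless the integrand is additive, while scrambled nets give $N^{-3/2}(\log N)^{(s-1)/2}$. The latter result needs smoothness that (1.2) lacks. His experiments on two-stage programs with discrete distributions show an order close to $N^{-1}$. In one of the two test problems, the faster rate appeared after the inverse distribution functions had been smoothed.

This leads to a question that seems not to have been asked. *For a given second stage, what is the best rate that any sampling scheme can deliver, and when is it as good as $N^{-3/2}$?*

The bounds we know of for a general second stage stop at about $N^{-1}$. Heitsch, Leövey and Römisch [5] and Leövey and Römisch [10] show that, under geometric and smoothness conditions, the lower-order ANOVA terms of two-stage integrands are smooth. They obtain rates close to $N^{-1}$ for those terms, and rely on low effective dimension to control the rest. Henrion and Römisch [6] define optimal scenario sets through the uniform error over the integrands of the problem, which is essentially our criterion, and study the resulting semi-infinite program.

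In discrepancy theory, polytopes with prescribed facet normals can be integrated with error $N^{-1}$ times a power of $\log N$; see Colzani, Gigante and Travaglini [3] for lattice rules and Nikolov [13] for vector balancing. These results apply to the level sets of $Q$. If instead a kink may have arbitrary orientation, one meets the problem of approximating zonoids, whose order is $N^{-1/2-3/(2s)}$ up to logarithms [11].

We show that the answer is governed by the *order* $d$ of $Q$, the least integer such that $Q$ is a sum of functions of at most $d$ coordinates. Suppose $\xi$ has independent components whose densities on bounded intervals are bounded above and away from zero. Then the best error, in the worst case over $(c,T,X)$, is at least a constant times

$$N^{-1-1/d}.$$

This order is attained up to a factor $(\log N)^{d+1/2}$ when $N$ is the $d$th power of a prime $b\ge s$. For piecewise constant densities and prime $N$ it is attained with no logarithm, by a lattice rule whose generating vector can be drawn at random without knowing $Q$. For these distributions, every second stage therefore admits a rate faster than $N^{-1}$, and the exponent $3/2$ can be reached exactly when $d\le2$.

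The lower bound is a minimax statement: the unfavorable first stage may depend on $N$ and on the scheme, though not on the realized sample. Its proof uses the equal weights in (1.3). We show that unequal weights can gain a power of $N$, in some cases from $N^{-1-1/s}$ to $N^{-2}$.

Section 2 proves the lower bound, and Section 3 constructs the two schemes. Unequal weights are treated in Section 4, consequences and examples in Section 5, and open questions in Section 6.

## 2. Rates of convergence

Define

$$R_N(z):=\frac1N\sum_{j=1}^NQ(\xi^j-z)-\mathbb E[Q(\xi-z)],\qquad z\in\mathbb R^s.$$

Since $\hat g_N(x)-g(x)=R_N(Tx)$, we have

$$|\hat\nu_N-\nu^*|\le\sup_z|R_N(z)|,\qquad g(\hat x_N)-\nu^*\le2\sup_z|R_N(z)|.\tag{2.1}$$

Conversely, $\hat\nu_N-\nu^*=R_N(z)$ if $T$ is the identity, $X=z+[0,1]^s$, and the entries of $c$ are large. The quantity we want to determine is

$$e_N:=\inf_{\text{schemes}}\ \sup_{c,T,X}\ \mathbb E|\hat\nu_N-\nu^*|.$$

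The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $s$, $Q$ and the law of $\xi$, but not on $N$ or $z$.

### 2.1. Assumptions

Translating and rescaling the coordinates preserves (1.2) and the order $d$, so we take $\xi\in[0,1]^s$. Let $F_i$ be the distribution function of $\xi_i$, and put $\Psi(u):=(F_1^{-1}(u_1),\dots,F_s^{-1}(u_s))$.

**Assumption A1:** The components of $\xi$ are independent, and each $F_i^{-1}$ extends to a Lipschitz function on $[0,1]$.

**Assumption A2:** Assumption A1 holds, and each $F_i^{-1}$ is piecewise affine with finitely many pieces.

**Assumption B:** The vector $\xi$ has a density on $[0,1]^s$ that is bounded above and away from zero.

The schemes of Section 3 use A1 or A2, and the lower bound uses B. Independence and B together imply A1. Independent histogram distributions with positive heights satisfy all three. The smoothed distributions in [8] satisfy A1, and linear smoothing of a finitely supported distribution with independent components gives A2.

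### 2.2. A lower bound

**Theorem 2.1.** *Suppose Assumption B holds. For every $N$ and any random points $\xi^1,\dots,\xi^N$ in $[0,1]^s$,*

$$\sup_z\mathbb E|R_N(z)|\ge\kappa N^{-1-1/d}.$$

*In particular, $e_N\ge\kappa N^{-1-1/d}$.*

We first need to know which test functions can be built from translates of $Q$. Call a function *conewise linear* if it is continuous and is linear on each cone of a finite complete polyhedral fan. Let $\pi_L$ be the orthogonal projection onto a subspace $L$. The next lemma is related to the study of minimal representations of piecewise linear functions in [9].

**Lemma 2.2.** *There is a representation*

$$Q=\ell+\sum_{L\in\mathcal L}Q_L\circ\pi_L,\tag{2.2}$$

*with $\ell$ linear, $\mathcal L$ a nonempty finite family of nonzero subspaces, and $Q_L$ conewise linear on $L$, that has the following property. For each $L\in\mathcal L$ there are finitely many $\alpha_l\in\mathbb R$ and $z^l\in\mathbb R^s$, and a nonzero continuous compactly supported function $\varphi$ on $L$, such that*

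$$\sum_l\alpha_lQ(y-z^l)=\varphi(\pi_Ly)\quad\text{for all }y\in\mathbb R^s.\tag{2.3}$$

*Proof.* Representations (2.2) exist, for instance with $\mathcal L=\{\mathbb R^s\}$. Let $n_i$ count the members of dimension $i$, and choose a representation with $(n_s,\dots,n_1)$ lexicographically smallest. Then no member contains another, since the two terms could be merged. Also $\mathcal L\ne\emptyset$, because $Q$ is not linear.

Fix $L\in\mathcal L$ and write $\Delta_tf(y):=f(y+t)-f(y)$. For every other $L'\in\mathcal L$ choose $t_{L'}\perp L'$ with $\pi_Lt_{L'}\ne0$, which is possible because $L\not\subset L'$. Let $u^1,\dots,u^m$ generate the rays of a complete simplicial fan in $L$ on whose cones $Q_L$ is linear. The operator $\prod_{L'}\Delta_{t_{L'}}\prod_i\Delta_{u^i}^2$ annihilates $\ell$ and all terms with $L'\neq L$. Applying it to $Q$ gives (2.3) with

$$\varphi=\prod_{L'}\Delta_{\pi_Lt_{L'}}\prod_i\Delta_{u^i}^2\,Q_L.$$

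To see that the support is compact, write $y=\sum_i\lambda_i(y)u^i$, using only the rays of a cone containing $y$. The functions $\lambda_i$ are nonnegative and Lipschitz. If $\lambda_i(y)>0$, then $y$ and $u^i$ lie in a common cone, so $\Delta_{u^i}^2Q_L(y)=0$. When $|y|$ is large, some $\lambda_i(y)$ is large. Then $\lambda_i$ is positive at all points where the remaining differences evaluate $\Delta^2_{u^i}Q_L$, and so $\varphi(y)=0$.

To see that $\varphi\ne0$, we prove the following claim. *If $f$ is conewise linear on $L$ and $\Delta_{t_1}\cdots\Delta_{t_k}f=0$ for nonzero $t_1,\dots,t_k\in L$, then $f$ is a linear function plus $\sum_if_i$, where $f_i$ is conewise linear and constant along lines parallel to $t_i$.*

For $k=1$, periodicity and positive homogeneity make $f$ constant along such lines. For $k\ge2$, let

$$f^*(y):=\lim_{\lambda\to\infty}[f(y+\lambda t_1)-\lambda f(t_1)].$$

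This is the directional derivative of $f$ at $t_1$, so it is conewise linear. It satisfies $f^*(y+\lambda t_1)=f^*(y)+\lambda f(t_1)$, so it is a linear function plus an admissible $f_1$. The operator $D=\Delta_{t_2}\cdots\Delta_{t_k}$ annihilates constants, and $Df$ has period $t_1$. Taking the limit along integers gives $Df^*=Df$. The claim follows by induction, applied to $f-f^*$.

If $\varphi$ were zero, the claim would let us replace $L$ in (2.2) by proper subspaces of $L$, or delete it when $\dim L=1$. This contradicts minimality. $\square$

*Proof of Theorem 2.1.* Let $J(L)$ be the set of coordinates that do not vanish identically on $L$. The term $Q_L\circ\pi_L$ depends only on these coordinates. Hence some $L\in\mathcal L$ has $p:=|J(L)|\ge d$. Fix this $L$, and let $\varphi$ be as in (2.3).

The Laplace transform of $\varphi$ is analytic and not identically zero. We can therefore choose $\theta\in L$ such that

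$$\gamma:=\int_L\varphi(y)e^{\langle\theta,y\rangle}dy\ne0\qquad\text{and}\qquad\theta_i\ne0\ \text{ for all }i\in J(L).$$

Let $C:=\{\pi_Ly:\theta_iy_i\ge0\text{ for all }i\}$. For such $y$ we have $\langle\theta,\pi_Ly\rangle=\sum_{i\in J(L)}|\theta_iy_i|\ge\kappa|\pi_Ly|$. Thus $e^{-\langle\theta,\cdot\rangle}$ is integrable on $Y:=C-\operatorname{supp}\varphi$, and

$$e^{-\langle\theta,x\rangle}=\gamma^{-1}\int_Y\varphi(x-y)e^{-\langle\theta,y\rangle}dy\qquad\text{for }x\in C.\tag{2.4}$$

Let $o$ be the corner of the cube with $o_i=0$ if $\theta_i\ge0$ and $o_i=1$ otherwise. Put $t(\xi):=\langle\theta,\xi-o\rangle\ge0$. For $\lambda>0$ and $\xi$ in the cube, the point $x=\lambda\pi_L(\xi-o)$ lies in $C$. By (2.3) and homogeneity,

$$\varphi(x-y)=\lambda\sum_l\alpha_lQ\big(\xi-o-(y+z^l)/\lambda\big).$$

So (2.4) represents $e^{-\lambda t(\xi)}$ on the cube as an integral of the functions $Q(\xi-z)$ against a deterministic signed measure of total variation at most $K\lambda$. Consequently

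$$\delta(\lambda):=\frac1N\sum_je^{-\lambda t(\xi^j)}-\mathbb E[e^{-\lambda t(\xi)}]\quad\text{satisfies}\quad\mathbb E|\delta(\lambda)|\le K\lambda\sup_z\mathbb E|R_N(z)|.\tag{2.5}$$

By Assumption B there are constants $0<\kappa_1\le1\le K_1$ with

$$\kappa_1\lambda^{-p}\le\mathbb E[e^{-\lambda t(\xi)}]\le K_1\lambda^{-p}\qquad\text{for }\lambda\ge1.$$

Set $\lambda_0:=(4K_1N)^{1/p}$, and fix an integer $k\ge2$ with $\kappa_1k^{-p}/(4K_1)\ge2^{1-k}$. Suppose $\delta(\lambda_0)\le1/(4N)$. Then $\sum_je^{-\lambda_0t(\xi^j)}\le1/2$, and hence $\sum_je^{-k\lambda_0t(\xi^j)}\le2^{-k}$. On the other hand, $N\,\mathbb E[e^{-k\lambda_0t(\xi)}]\ge2^{1-k}$. Every realization therefore satisfies

$$|\delta(\lambda_0)|+|\delta(k\lambda_0)|\ge2^{-k}/N.$$

Taking expectations and using (2.5) gives $\sup_z\mathbb E|R_N(z)|\ge\kappa N^{-1-1/p}\ge\kappa N^{-1-1/d}$. $\square$

The obstruction is that equal weights cannot resolve a region of probability below $1/N$. It is familiar from Bernstein's theorem on Chebyshev quadrature. Here the order of $Q$ decides how wide such a region can be.

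The proof also shows why smoothing a discrete distribution matters. Suppose the components are independent and each takes finitely many values, including $0$ and $1$. On the support, the indicator of $\{t(\xi)=0\}$ is a finite linear combination of functions $e^{-\lambda t(\xi)}$. By (2.5),

$$e_N\ge\kappa N^{-1}\operatorname{dist}\big(N\,P(t(\xi)=0),\mathbb Z\big).$$

Since $0<P(t(\xi)=0)<1$, this is at least a constant times $N^{-1}$ for one of any two consecutive sample sizes.

## 3. Sampling schemes

### 3.1. Folded lattice rules

Let $\tau(u):=1-|2u-1|$ on $[0,1]$, extended periodically and applied to vectors componentwise. For a prime $N$, a vector $a\in\{0,\dots,N-1\}^s$, and $U$ uniform on $[0,1]^s$, put

$$\xi^j:=\Psi\big(\tau(U+ja/N)\big),\qquad j=1,\dots,N.\tag{3.1}$$

Since $\tau$ preserves the uniform distribution, this is a sampling scheme. Folding by $\tau$ was analyzed for smooth integrands by Hickernell [7]. Goda and L'Ecuyer [4] use random generating vectors to adapt to unknown smoothness.

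**Theorem 3.1.** *Suppose Assumption A2 holds and $N$ is prime. There are numbers $B_N(a)$ such that the sample (3.1) satisfies $\sup_z|R_N(z)|\le B_N(a)$ for every value of $U$, and the following statements hold.*

1. *If $a$ is drawn uniformly, then for all $t>0$,*
$$P\big(B_N(a)>tN^{-1-1/d}\big)\le Kt^{-d/(d+1)}.$$
2. *Given countably many recourse functions, such as all those with rational data, there is one deterministic sequence $(a_N)$ such that $B_N(a_N)\le KN^{-1-1/d}$ for each of them, with its own $K$ and $d$.*

The proof rests on the Fourier coefficients of the periodic functions $f_z(u):=Q(\Psi(\tau(u))-z)$. The estimate (3.6) below for polytopes is standard, and it is combined with lattice rules in [3]. The additional point is that continuity of $f_z$ supplies one more factor $|k|^{-1}$, which improves the exponent and also removes the logarithms in (3.2).

**Lemma 3.2.** *Under Assumption A2 there is a summable function $m\ge0$ on $\mathbb Z^s\setminus\{0\}$ such that $|\hat f_z(k)|\le m(k)$ for all $z$ and all $k\neq0$, and*

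$$\sum_k\min\{1,m(k)/\varepsilon\}\le K\varepsilon^{-d/(d+1)}\qquad(\varepsilon>0),\tag{3.2}$$

$$\sum_km(Nk)\le KN^{-2}\qquad(N\ge1),\tag{3.3}$$

$$\sum_km(k)\min\{1,\eta|k|\}\le K\eta\,(\log(1/\eta))^d\qquad(0<\eta\le1/2).\tag{3.4}$$

*Proof.* Let $y_I$ denote $y$ with the coordinates outside $I$ set to zero. By inclusion–exclusion,

$$Q(y)=\sum_J\sum_{I\subset J}(-1)^{|J\setminus I|}Q(y_I).\tag{3.5}$$

The inner sum annihilates any function that is independent of some coordinate in $J$, so it vanishes for $|J|>d$. Thus $Q$ is a linear combination of the functions $Q(y_I)$ with $1\le|I|\le d$. It suffices to treat one of these and add the resulting majorants.

Let $p=|I|$, and let $f$ be the corresponding function of $u_I$. Its Fourier coefficients vanish outside $\mathbb Z^I$. Divide $[0,1]^I$ into finitely many boxes on which $\Psi\circ\tau$ is affine. By (1.2), each box splits into at most $r$ convex polytopes $\Pi$ on which $f$ is affine. The gradients of $f$ and the facet normals of these polytopes lie in finite sets that do not depend on $z$. Since $f$ is Lipschitz and periodic,

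$$2\pi\mathrm i\,k\hat f(k)=\sum_\Pi\nabla f|_\Pi\int_\Pi e^{-2\pi\mathrm i\langle k,u\rangle}du.$$

Consider a face of $\Pi$ with direction space $E$. If $|\pi_Ek|\ge1$, the divergence theorem bounds the integral over that face by $|\pi_Ek|^{-1}$ times the sum of the moduli of the integrals over its facets. If $|\pi_Ek|<1$, we bound the integral by the volume of the face, and note that $|\pi_{E'}k|<1$ for every $E'\subset E$. Induction on the dimension gives

$$\Big|\int_\Pi e^{-2\pi\mathrm i\langle k,u\rangle}du\Big|\le K\sum_{E_1\subset\dots\subset E_p}\ \prod_{i=1}^p\frac1{1+|\pi_{E_i}k|}.\tag{3.6}$$

Here $\dim E_i=i$, $E_p=\mathbb R^I$, and the chains range over a finite set independent of $z$. We may therefore take $m$ to be a constant times a finite sum of functions of the form

$$m_0(k)=\frac1{(1+|k|)^2}\prod_{i=1}^{p-1}\frac1{1+|\pi_{E_i}k|},\qquad k\in\mathbb Z^I\setminus\{0\},$$

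each extended by zero. It remains to verify the estimates for $m_0$.

Group the frequencies according to the integers $j\ge0$ and $0\le b_i\le j$, $i<p$, for which

$$2^j\le1+|k|<2^{j+1},\qquad2^{j-b_i}\le1+|\pi_{E_i}k|<2^{j-b_i+1}.$$

Put $\beta=\sum_ib_i$. In an orthonormal basis adapted to the chain, a group lies in a box with sides of order $2^{j-b_1},\dots,2^{j-b_{p-1}},2^j$, all at least one. It therefore contains at most $K2^{pj-\beta}$ integer points. On the group, $m_0\le2^{\beta-(p+1)j}$.

For fixed $(b_i)$, the contribution to (3.2) is at most

$$K\sum_j\min\{2^{pj-\beta},\,2^{-j}/\varepsilon\}\le K\varepsilon^{-p/(p+1)}\,2^{-\beta/(p+1)},$$

because the terms decrease geometrically on both sides of $2^j=(2^\beta/\varepsilon)^{1/(p+1)}$. The right side is summable over $(b_i)$. As $p\le d$, this proves (3.2) for $\varepsilon\le1$.

For fixed $j$ there are at most $(j+1)^{p-1}$ groups, so the sum of $m_0$ over them is at most $K(j+1)^{p-1}2^{-j}$. This gives summability, hence (3.2) for $\varepsilon>1$. Multiplying by $\min\{1,\eta2^{j+1}\}$ and summing over $j$ gives (3.4). Finally, $m_0(Nk)\le4N^{-2}m_0(k)$ for $k\ne0$, which gives (3.3). $\square$

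*Proof of Theorem 3.1.* The Fourier series of $f_z$ converges absolutely. Averaging it over the points $U+ja/N$ gives

$$|R_N(z)|\le B_N(a):=\sum_{k\ne0,\ \langle k,a\rangle\equiv0\ (\mathrm{mod}\ N)}m(k).$$

By (3.3), the frequencies in $N\mathbb Z^s$ contribute at most $KN^{-2}\le KN^{-1-1/d}$. Let $B'$ be the remaining part. Since $N$ is prime, each $k\notin N\mathbb Z^s$ appears in it with probability $1/N$. By (3.2),

$$P(B'>\varepsilon)\le\mathbb E\min\{1,B'/\varepsilon\}\le\frac1N\sum_k\min\{1,m(k)/\varepsilon\}\le\frac KN\,\varepsilon^{-d/(d+1)}.$$

Taking $\varepsilon=tN^{-1-1/d}/2$ proves part 1 for $t$ above a constant. For smaller $t$ it holds after enlarging $K$.

For part 2, choose for the $i$th recourse function a value of $t$, independent of $N$, that makes the bound in part 1 at most $2^{-i-1}$. For each $N$, at least half of all vectors $a$ then work for every $i\ge1$. $\square$

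### 3.2. Balanced stratified sampling

If $\Psi$ is only Lipschitz, the kinks of $f_z$ need not be flat, and Lemma 3.2 no longer applies to $f_z$. We start instead from an orthogonal array, as in [14], and choose the positions within the cells by vector balancing.

**Theorem 3.3.** *Suppose Assumption A1 holds, and let $N=b^d$ with $b\ge s$ prime. There is a sampling scheme for which, with probability one,*

$$\sup_z|R_N(z)|\le KN^{-1-1/d}(\log N)^{d+1/2}.$$

We use the following consequence of Banaszczyk's theorem [1]. If $x^1,\dots,x^N$ and $y^1,\dots,y^M$ lie in the unit ball of a real Hilbert space, there are signs $\sigma_j\in\{\pm1\}$ with

$$\max_{l\le M}\Big|\sum_j\sigma_j\langle x^j,y^l\rangle\Big|\le K_0\sqrt{\log(2M)},\tag{3.7}$$

where $K_0$ is an absolute constant. Applying (3.7) through a factorization is the method of [12, 13].

*Proof.* Put $H_z(u):=Q(\Psi(u)-z)$. Let $P_1,\dots,P_N$ be the polynomials of degree less than $d$ over $\mathbb Z/b\mathbb Z$, and let $\zeta$ be uniform on $(\mathbb Z/b\mathbb Z)^s$. Let $C_j$ be the cell of the grid of side $1/b$ whose $i$th index is $P_j(i)+\zeta_i$.

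Each $C_j$ is a uniformly distributed cell. By polynomial interpolation, the projections of $C_1,\dots,C_N$ onto any $d$ coordinates tile the $d$-dimensional unit cube. Since $H_z$ is a sum of functions of at most $d$ coordinates,

$$\frac1N\sum_j\operatorname{avg}_{C_j}H_z=\mathbb E[Q(\xi-z)]\quad\text{for all }z.\tag{3.8}$$

We now shrink the boxes in rounds $t=0,1,\dots$. At the start of round $t$, all sides are at most $\eta=\eta_t:=b^{-1}2^{-\lfloor t/s\rfloor}$. Bisect each current box in coordinate $1+(t\bmod s)$ into halves $C_j^+$ and $C_j^-$. Keeping the halves with signs $\sigma_j$ changes the sum of the averages by $\sum_j\sigma_jA_j(z)$, where

$$A_j(z):=\tfrac12\big(\operatorname{avg}_{C_j^+}H_z-\operatorname{avg}_{C_j^-}H_z\big).$$

We claim that the signs can be chosen so that

$$\sup_z\Big|\sum_j\sigma_jA_j(z)\Big|\le K\eta\,(\log(1/\eta))^{d+1/2}.\tag{3.9}$$

Apply Lemma 3.2 to the uniform distribution, that is, to $f_z(u)=Q(\tau(u)-z)$. Since $H_z(u)=f_z(\Psi(u)/2)$ and $\Psi$ is Lipschitz,

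$$A_j(z)=\sum_{k\ne0}\hat f_z(k)\,\chi_j(k),\qquad|\chi_j(k)|\le K\mu(k),\qquad\mu(k):=\min\{1,\eta|k|\}.$$

Here $\chi_j(k)$ is half the difference of the averages of $e^{\pi\mathrm i\langle k,\Psi(u)\rangle}$ over the two halves. Thus $A_j(z)$ is the real inner product of the complex sequences

$$\big(\chi_j(k)\sqrt{m(k)/\mu(k)}\big)_k\quad\text{and}\quad\big(\overline{\hat f_z(k)}\sqrt{\mu(k)/m(k)}\big)_k,$$

indexed by the $k$ with $m(k)>0$. By (3.4), both have squared norm at most $K\eta(\log(1/\eta))^d$.

To reduce to finitely many $z$, let $\rho$ bound all $|\langle v^l,\cdot\rangle|$ on the cube. Up to an additive constant, $Q(\cdot-z)$ equals $\max_l(\langle v^l,\cdot\rangle+a_l)$ with $\max_la_l=0$. Replacing each $a_l$ by $\max\{a_l,-2\rho\}$ does not change this function on the cube. Hence, modulo constants, the family $\{Q(\cdot-z)\}$ contains an $(\eta/N)$-net in the supremum norm with $M\le(KN/\eta)^r$ members. Passing to the net changes the sum in (3.9) by at most $\eta$. Since $N\le\eta^{-d}$, we have $\log(2M)\le K\log(1/\eta)$, and (3.7) gives (3.9).

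In each round, choose such signs and multiply all of them by one new fair random sign. This preserves (3.9). Given the past, each box now keeps either half with probability $1/2$. The boxes therefore shrink to points $U^j$ that are uniform on $[0,1]^s$, and $\xi^j:=\Psi(U^j)$ defines a sampling scheme. By (3.8), (3.9) and the continuity of $H_z$,

$$N\sup_z|R_N(z)|\le K\sum_t\eta_t(\log(1/\eta_t))^{d+1/2}\le Kb^{-1}(\log b)^{d+1/2}.\qquad\square$$

## 4. Unequal weights

In scenario generation, the factor $1/N$ in (1.3) is usually replaced by probabilities $\omega_j$. Write

$$R_N^\omega(z):=\sum_{j=1}^N\omega_jQ(\xi^j-z)-\mathbb E[Q(\xi-z)].$$

Let $w\ge1$ be the least integer such that $Q$ is a linear combination of maxima of at most $w+1$ linear functions.

We recall a reduction that goes back to Wang and Sun [15]. Let $\ell_i$, $i\in I$, be affine functions with affinely dependent gradients. By Radon's theorem, there are disjoint nonempty sets $I_+,I_-\subset I$ such that some convex combinations of the $\ell_i$ over $I_+$ and over $I_-$ differ by a constant. Label the sets so that the first combination is at least the second. Then $\max_{I_+}\ell_i\ge\min_{I_-}\ell_i$ everywhere, and

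$$\sum_{S\subset I_-}(-1)^{|S|}\max_{i\in I\setminus S}\ell_i=0.\tag{4.1}$$

Indeed, at any point the terms cancel in pairs when we add to or remove from $S$ an index attaining $\min_{I_-}\ell_i$. Repeated use of (4.1) writes every maximum as a linear combination of maxima with affinely independent gradients. Together with (3.5), this shows that $w\le d$.

**Theorem 4.1.** *In parts 1 and 2, suppose that $\xi$ has a bounded density with bounded support. Its components may be dependent.*

1. *For every $N$ there are $N$ points and probabilities $\omega_j$ with $\sup_z|R_N^\omega(z)|\le KN^{-1-1/w}$. The constant depends on the density only through its upper bound and a box containing its support.*
2. *If $T\ne0$ is given, the points and probabilities can be chosen so that $\sup_x|R_N^\omega(Tx)|\le KN^{-1-1/\operatorname{rank}T}$, where $K$ may also depend on $T$.*
3. *For every sufficiently large $N$ there is a density on $[0,1]^s$, with values in $[1/2,2]$, for which any $N$ points and real weights satisfy $\sup_z|R_N^\omega(z)|\ge\kappa N^{-1-1/w}$. Here $\kappa$ depends only on $Q$.*

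The upper bounds come from a lemma on one-sided approximation.

**Lemma 4.2.** *Let $u^0,\dots,u^k$ be affinely independent vectors in a Euclidean space, with $k\ge1$, and let $C$ be a bounded box in that space. For every $M\ge1$ there is a linear space $V$ of bounded Borel functions on $C$, with $\dim V\le KM$, that has the following property. For every function $f=\max_l(\langle u^l,\cdot\rangle+a_l)$ there are $f^\pm\in V$ with*

$$f^-\le f\le f^+\ \text{ on }C,\qquad\int_C(f^+-f^-)\le KM^{-1-1/k}.$$

*The constant $K$ depends only on $C$ and the vectors $u^l$.*

*Proof.* We include the affine functions in $V$ and subtract $\langle u^0,\cdot\rangle+a_0$ from $f$. The map with components $\langle u^l-u^0,\cdot\rangle$ is onto $\mathbb R^k$, so it sends Lebesgue measure on $C$ to a measure with bounded density and bounded support. After translation and scaling, it suffices to treat

$$f(y)=\max\{0,y_1-z_1,\dots,y_k-z_k\},\qquad y\in[0,1)^k,\quad z\in\mathbb R^k.$$

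Choose $h=2^{-J}$ with $h^{-k}$ comparable to $M$. Starting from $[0,1)^k$, repeatedly split the half-open dyadic cube containing $z$, if there is one, until its side is $h$. The resulting partition has at most $2^k$ cubes of each side $2^jh$, $0\le j\le J$.

On the cube containing $z$, we bound $f$ by constants, with integrated gap at most $Kh^{k+1}$. On any other cube, some $y_i-z_i$ does not change sign, so one of the $k+1$ terms of the maximum can be dropped. For $k=1$ this makes $f$ affine there, and the functions that are affine on each grid interval of length $h$ form a suitable $V$.

For $k\ge2$ we use induction, and put $\gamma:=k-1/(2k)$. On every dyadic cube of side $2^jh$, take the rescaled spaces for the $k+1$ shorter maxima with parameter $M_j=2^{\gamma j}$, extended by zero. Let $V$ be spanned by all of these and by the indicators of the grid cubes of side $h$. Since $\gamma<k$,

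$$\dim V\le K\sum_j(2^jh)^{-k}2^{\gamma j}\le Kh^{-k}.$$

Rescaling to a cube of side $2^jh$ multiplies an integrated gap by $(2^jh)^{k+1}$. Since $\gamma k/(k-1)>k+1$, the total gap is at most

$$Kh^{k+1}+K\sum_j(2^jh)^{k+1}2^{-\gamma jk/(k-1)}\le Kh^{k+1}.\qquad\square$$

*Proof of Theorem 4.1.* We use Tchakaloff's theorem in the following form [2]. Given a probability measure and a finite-dimensional space $V$ of integrable Borel functions, some probability measure with at most $\dim V+1$ atoms has the same integrals on $V$. If $f^-\le f\le f^+$ with $f^\pm\in V$, the error of this discrete measure on $f$ is at most $\mathbb E[f^+(\xi)-f^-(\xi)]$.

For part 1, write $Q$ as a linear combination of maxima of at most $w+1$ linear functions with affinely independent gradients. Let $V$ be spanned by the affine functions and the corresponding spaces from Lemma 4.2, with $M$ a small multiple of $N$. This proves the bound for large $N$. For bounded $N$ a single atom suffices, since $Q$ is Lipschitz.

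For part 2, apply (4.1) to the affine functions $x\mapsto\langle v^l,\xi-Tx\rangle$. Their gradients lie in a space of dimension $\operatorname{rank}T$. The Radon sets can be chosen independently of $\xi$, and their labels depend only on the sign of a linear function of $\xi$. Hence $\mathbb R^s$ splits into finitely many Borel sets, on each of which $Q(\xi-Tx)$ is, for all $x$, a fixed linear combination of maxima of at most $\operatorname{rank}T+1$ terms with affinely independent $v^l$. Multiply the spaces from Lemma 4.2, and the affine functions, by the indicators of these sets, and argue as in part 1.

For part 3, note that every conewise linear function is a difference of two maxima of linear functions. By (4.1), some $L$ in Lemma 2.2 therefore has dimension $p\ge w$. Choose the sign of the corresponding $\varphi$ so that $\int\varphi\ge0$. Then $\int(\varphi+\varphi_+)>0$, where $\varphi_+=\max\{\varphi,0\}$.

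The image of the uniform law under $\pi_L$ has a continuous positive density on the interior of $\pi_L[0,1]^s$. Fix a closed ball in that interior. With $\lambda=KN^{1/p}$, choose $N+1$ points $y^i$ so that the functions $\varphi(\lambda(\cdot-y^i))$ have disjoint supports in this ball, and put $\varphi_i(\xi):=\varphi(\lambda(\pi_L\xi-y^i))$. Give $\xi$ the density on the cube proportional to $1+\mathbf 1\{\sum_i\varphi_i>0\}$. Its values lie in $[1/2,2]$. By uniform continuity of the projected uniform density, for large $N$ and all $i$,

$$\mathbb E[\varphi_i(\xi)]\ge\tfrac12\int_{[0,1]^s}\big(\varphi_i+(\varphi_i)_+\big)\ge\kappa\lambda^{-p}.$$

Some $\varphi_i$ vanishes at all $N$ points. By (2.3) and homogeneity, the error on this function is at most $K\lambda\sup_z|R_N^\omega(z)|$. Hence $\sup_z|R_N^\omega(z)|\ge\kappa\lambda^{-p-1}\ge\kappa N^{-1-1/w}$. $\square$

## 5. Consequences and examples

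Combining (2.1) with Theorems 2.1, 3.1 and 3.3 answers the question of the introduction.

**Corollary 5.1.** *Suppose $\xi$ has independent components and satisfies Assumption B.*

1. *If $N=b^d$ with $b\ge s$ prime, then*
$$\kappa N^{-1-1/d}\le e_N\le KN^{-1-1/d}(\log N)^{d+1/2}.$$
2. *If the marginal densities are piecewise constant with finitely many pieces and $N$ is prime, then*
$$\kappa N^{-1-1/d}\le e_N\le KN^{-1-1/d}.$$
*In this case $e_N=O(N^{-3/2}(\log N)^{(s-1)/2})$ along the primes if and only if $d\le2$.*

The schemes of Theorem 3.1(2) and Theorem 3.3 meet their bounds with probability one, and by (2.1) so does the optimality gap $g(\hat x_N)-\nu^*$. Given a first stage and $\varepsilon>0$, the probability that $\hat x_N$ lies at distance at least $\varepsilon$ from the optimal set is therefore zero for all sufficiently large admissible $N$.

The table lists some second stages for uniform $\xi$. The third column is the exact order for prime $N$, and the fourth is an upper bound from Theorem 4.1.

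| $Q(y)$ | $d$ | Sample averages | Unequal weights |
|---|---|---|---|
| $\sum_i(y_i)_+$ (simple recourse) | $1$ | $N^{-2}$ | $O(N^{-2})$ |
| $\sum_{i<s}\max\{0,y_i,y_{i+1}\}$, $s\ge2$ | $2$ | $N^{-3/2}$ | $O(N^{-3/2})$ |
| $\max\{0,y_1,\dots,y_s\}$ (peak shortage) | $s$ | $N^{-1-1/s}$ | $O(N^{-1-1/s})$ |
| $\sum_i(y_1+\dots+y_i)_+$ (backlog) | $s$ | $N^{-1-1/s}$ | $O(N^{-2})$ |

To check that the orders are not smaller than stated, take a mixed difference with unit steps in the first $d$ coordinates. It is nonzero at the origin in the first three rows, and at $(1-s,0,\dots,0)$ in the last. The last row shows that for $s\ge2$, equal weights cost a power of $N$, however the points are chosen.

## 6. Conclusions

For independent right-hand sides with densities on a box that are bounded above and away from zero, the best worst-case exponent of a sample average approximation is $1+1/d$. The additive case singled out in [8] is $d=1$, and the exponent $3/2$ obtained there under smoothness corresponds to $d=2$. For histogram marginals, a standard folded lattice rule attains the optimal order.

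Several questions remain. We do not know whether the logarithm in Theorem 3.3 can always be removed. Our constants may grow quickly with $s$ and with the number of dual vertices, and we have not examined numerically how soon the rates become visible. For unequal weights, we have proved sharpness only in the worst case over densities, and a particular smooth density might allow a faster rate. Finally, when $T$ is random the kinks rotate as $x$ varies, so the argument of Lemma 3.2 gives no majorant that is uniform in $x$. Our results do not cover that case.
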